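# Exact Error Rates of Radius Margin Model Selection for Support Vector Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameters of support vector regression (SVR) can be chosen by minimizing the radius margin bound of Chang and Lin (2005). We determine what this procedure selects when the sample size $l$ is large. For L2-SVR with the RBF kernel and regular symmetric noise, it sends $C$ to zero and makes one quarter of the data support vectors. We find the resulting squared error, up to constant factors, for every non-constant Hölder target. This error is never of smaller order than $l^{-2/3}$. For smoothness $s$ in $n$ dimensions, its worst-case exponent is $2s/\max(3s+n,\,4s+n-1)$, whereas suitable parameters reach the minimax exponent $2s/(2s+n)$. If the noise is much weaker in one part of the domain, the procedure can be inconsistent.

## 1 Introduction

A support vector machine predicts well only if its parameters are well chosen, and an inexpensive way to choose them is to minimize an upper bound of the leave-one-out (loo) error. In classification, the radius margin (RM) bound serves this purpose about as well as tighter bounds (Chapelle, Vapnik, Bousquet, and Mukherjee 2002). Chang and Lin (2005) derived an RM bound for support vector regression (SVR) and found that it selects much worse models than cross validation. Looseness alone does not explain this, because a loose bound may have a good minimizer. We therefore ask where the minimizer lies and how accurate the selected model is.

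Given $(\mathbf x_i,y_i)\in R^n\times R$, $i=1,\ldots,l$, L2-SVR finds $f(\mathbf x)=\mathbf w^T\phi(\mathbf x)+b$ by solving

$$\min_{\mathbf w,b}\quad \frac12\mathbf w^T\mathbf w+\frac C2\sum_{i=1}^l\big(|y_i-f(\mathbf x_i)|-\epsilon\big)_+^2, \tag{1.1}$$

where $z_+=\max(z,0)$. We use the RBF kernel $K(\mathbf x,\mathbf x')=\phi(\mathbf x)^T\phi(\mathbf x')=e^{-\|\mathbf x-\mathbf x'\|^2/(2\sigma^2)}$. All three parameters $\theta=(C,\epsilon,\sigma)$ are tuned, and $f_\theta$ denotes a solution of (1.1).

Our main theorem gives matching upper and lower bounds on the error of the selected model, target by target. Table 1 lists some consequences. For example, with the target $e^{x^{(1)}}$, where $x^{(1)}$ is the first coordinate of $\mathbf x$, RM selection essentially squares the number of observations needed for a given accuracy.

Table 1: Exponent $a$ in the squared error $l^{-a+o(1)}$.

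| Target | RM selection | Suitable parameters |
|---|---|---|
| Worst case, smoothness $s\le1$ | $2s/(3s+n)$ | $2s/(2s+n)$ |
| Worst case, smoothness $s\ge1$ | $2s/(4s+n-1)$ | $2s/(2s+n)$ |
| $e^{x^{(1)}}$ | $1/2$ | $1$ |
| Best non-constant case | $2/3$ | $1$ |

Earlier theory of RM bounds mostly concerns classification. It shows that they bound the test error in expectation (Vapnik and Chapelle 2000) or, for the hard margin machine without bias, with high probability (Hanneke and Kontorovich 2026). Such results give no lower bound on the error after selection.

More is known about rates for ridge regression, the case $\epsilon=0$. Zhang (2003) and Smale and Zhou (2007) proved upper bounds for a fixed kernel and a regularization parameter chosen in advance. The exponents $1/2$ and $2/3$ already occur there, although better tuning often beats them. Li, Zhang, and Lin (2023) proved lower bounds caused by the saturation of the ridge bias for a fixed kernel. Saturation plays a part below as well, but it is no obstacle in itself when $\sigma$ is tuned: Eberts and Steinwart (2013) showed that validation then nearly attains the minimax rate of Stone (1982). To our knowledge, neither the limit nor the rate of RM selection for regression has been determined before.

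Section 2 reviews the bound. Section 3 describes the selected model, and Section 4 derives the rates. An inconsistent case and the published experiments are discussed in Section 5, and Section 6 concludes. Proofs are in the appendices.

## 2 The Radius Margin Bound for Regression: a Review

Let $\boldsymbol\alpha,\boldsymbol\alpha^*$ be the dual solution of (1.1), with $\alpha_i\alpha_i^*=0$. Let $\tilde R$ be the radius of the smallest ball containing the vectors $\tilde\phi(\mathbf x_i)=(\phi(\mathbf x_i),\mathbf e_i/\sqrt C)$, where $\mathbf e_i$ is the $i$th unit vector. Assuming that the full and loo problems have support vectors, Chang and Lin (2005, Theorem 1) showed that the sum of the absolute loo errors is at most

$$\mathrm{RM}(\theta)=4\tilde R^2\sum_{i=1}^l(\alpha_i+\alpha_i^*)+l\epsilon .$$

Write $P_l$ for the average over the training data. The optimality conditions give $\alpha_i+\alpha_i^*=C(|y_i-f_\theta(\mathbf x_i)|-\epsilon)_+$, so

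$$\mathrm{RM}(\theta)/l=\epsilon+4C\tilde R^2\,P_l(|y-f_\theta|-\epsilon)_+ . \tag{2.1}$$

The squared radius is at least the variance of the vectors $\tilde\phi(\mathbf x_i)$ and at most their common squared norm. Hence

$$1-\frac1l+C\Big(1-\frac1{l^2}\sum_{i,j}K(\mathbf x_i,\mathbf x_j)\Big)\le C\tilde R^2\le1+C. \tag{2.2}$$

Thus (2.1) is roughly a penalty of order $C$ plus the value at $f_\theta$ of

$$G_l(f,\epsilon)=\epsilon+4P_l(|y-f|-\epsilon)_+ .$$

The minimum of $G_l$ over $\epsilon$ is the mean of the largest quarter of the absolute residuals, known as their conditional value-at-risk (Rockafellar and Uryasev 2000). The same expression is the loss term of $\nu$-SVR with $\nu=1/4$ (Schölkopf, Smola, Williamson, and Bartlett 2000; see also Malandii and Uryasev 2022). Here, however, it only judges models that were trained with a different loss.

## 3 The Selected Model

### 3.1 Assumptions and Notation

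The data are independent copies of $(\mathbf x,y)$ with $y=f_*(\mathbf x)+\zeta$. Fix $s>0$ and $c_0\ge1$.

**Assumption 1** *The input has a density $p$ on $\Omega=[0,1]^n$ with $1/c_0\le p\le c_0$, and $\mathrm{Var}f_*(\mathbf x)\ge1/c_0$. The target $f_*$ has an extension to $R^n$ whose $C^s$ norm is at most $c_0$.*

The last condition means that the derivatives up to order $\lceil s\rceil-1$ are bounded by $c_0$, and that the highest ones are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $c_0$.

**Assumption 2** *Given $\mathbf x$, the noise has an even density $q_{\mathbf x}\le c_0$, and $E[e^{|\zeta|/c_0}\mid\mathbf x]\le2$. For the number $\epsilon_*$ with $\Pr(|\zeta|>\epsilon_*)=1/4$,*

$$q_{\mathbf x}\ge1/c_0\ \text{ on }[\epsilon_*-1/c_0,\ \epsilon_*+1/c_0]\ \text{ for all }\mathbf x. \tag{3.1}$$

This covers Gaussian noise whose variance depends on $\mathbf x$ and stays between two positive constants.

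Fix any $\bar\sigma\ge1$. The search region is

$$\Theta=\{(C,\epsilon,\sigma)\mid C>0,\ \epsilon\ge0,\ 0<\sigma\le\bar\sigma,\ l\sigma^n\ge e^{\sqrt{\ln l}}\}.$$

The last condition asks that the expected number of neighbors within distance $\sigma$ grow with $l$, though more slowly than any power of $l$. A *selected parameter* is any $\hat\theta=(\hat C,\hat\epsilon,\hat\sigma)\in\Theta$ with $\mathrm{RM}(\hat\theta)\le\inf_\Theta\mathrm{RM}+1$. We put $\hat f=f_{\hat\theta}$.

Write $P$ for the expectation over a new observation, and $\|h\|_P^2=Ph^2$. The test mean squared error of $f$ is then $P\zeta^2+\|f-f_*\|_P^2$.

Positive constants $c$, and those hidden in $\lesssim$ and $\asymp$, depend only on $n,s,c_0,\bar\sigma$. The letter $L$ stands for a factor $(\ln l)^c$. Both may change from line to line, and $l$ is always large. "With high probability" means with probability tending to one, uniformly under the assumptions. For $\theta\in\Theta$ we put

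$$\lambda=\frac1{Cl},\qquad\tau=\frac{\lambda}{\sigma^n},\qquad v=\frac1{l\sigma^n}=C\tau .$$

We have $v\gtrsim1/l$, and $Lv^a\to0$ uniformly on $\Theta$ for every fixed $a>0$.

### 3.2 Reduction to Noiseless Ridge Regression

For $u\in L_2(P)$, let $Su$ be the function $f=\mathbf w^T\phi+b$ that minimizes $\lambda\|\mathbf w\|^2+\|f-u\|_P^2$. Define

$$A=A(\lambda,\sigma)=\|f_*-Sf_*\|_P^2,\qquad \Psi_l=\inf_{\theta\in\Theta}\,(A+C).$$

The number $\Psi_l$ involves neither the sample, the noise, nor $\epsilon$. Put $\beta=\max(3s+n,\,4s+n-1)$.

**Lemma 1** *Under Assumption 1,*

1. $A\le\mathrm{Var}f_*$, *and* $A(\kappa\lambda,\sigma)\le\kappa^2A(\lambda,\sigma)$ *for* $\kappa\ge1$.
2. $A\gtrsim\min(\tau,1)^2$, *and hence* $A+C\gtrsim v^{2/3}$.
3. $A\lesssim\sigma^{2s}+\tau^2+L\tau\sigma$, *and hence* $\Psi_l\le Ll^{-2s/\beta}$.

The proof is in Appendix B. The three terms in part 3 come from smoothing, shrinkage, and the boundary of $\Omega$.

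We next control the sampling error. Call $f=\mathbf w^T\phi+b$ *tame* if $\|\mathbf w\|\le l^2$ and $|b|\le l^2$. Let $\rho(z)=\min(z^2,|z|)$.

**Lemma 2** *Under Assumptions 1 and 2, the following hold with high probability, simultaneously for all $\sigma$ allowed in $\Theta$, all tame $f$, all $0\le\epsilon\le\ln l$, and all $v^{1/6}\le\eta\le1$. With $\Delta=f_*-f$ and $\delta=\epsilon-\epsilon_*$,*

$$\big|(P_l-P)\big[(|y-f|-\epsilon)_+-(|\zeta|-\epsilon_*)_+\big]\big|\le\eta P[\rho(\Delta)+\rho(\delta)]+Lv/\eta, \tag{3.2}$$

$$\big|(P_l-P)\big[(|y-f|-\epsilon)_+^2-(|\zeta|-\epsilon)_+^2\big]\big|\le\eta P\Delta^2+Lv/\eta. \tag{3.3}$$

The proof is in Appendix C.

Let $f^\circ$ minimize the population version of (1.1),

$$J(f)=\lambda\|\mathbf w\|^2+P(|y-f|-\epsilon)_+^2,$$

and put $\Delta^\circ=f_*-f^\circ$.

**Lemma 3** *Under Assumptions 1 and 2, consider all $\theta\in\Theta$ with $C\le1$ and $\epsilon\le\epsilon_*+1/(2c_0)$.*

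1. $f^\circ$ *is tame and* $\|\Delta^\circ\|_P^2\asymp A$.
2. $\sup_\Omega|\Delta^\circ|\le L\big(\sigma^{\min(s,1)}+\min(\tau,1)^{1/2}\big)$.
3. *With high probability, every such $f_\theta$ is tame, and for $v^{1/6}\le\eta\le1/(8c_0^2)$,*
$$\|f_\theta-f^\circ\|_P^2\lesssim\eta A+Lv/\eta .$$

The proof is in Appendix D. Part 2 is needed because the RM bound measures absolute errors, so it could overlook large errors on a small set.

### 3.3 Selected Parameters and Their Error

**Theorem 1** *Under Assumptions 1 and 2, with high probability every selected parameter satisfies the following.*

1. $\|\hat f-f_*\|_P^2\asymp\Psi_l$.
2. $\hat C\lesssim\Psi_l$ *and* $(\hat\epsilon-\epsilon_*)^2\lesssim\Psi_l$.
3. *The fraction of support vectors is $1/4+o(1)$, and* $\mathrm{RM}(\hat\theta)/l=E\big[\,|\zeta|\ \big|\ |\zeta|>\epsilon_*\big]+o(1)$.

The proof is in Appendix E. Since $\Psi_l\to0$, RM selection is consistent under these assumptions. For Gaussian noise of constant variance, $\hat\epsilon$ tends to about $1.15$ standard deviations.

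## 4 Rates of Convergence

**Theorem 2** *Under Assumptions 1 and 2, the following hold with high probability.*

1. *For every target, $\|\hat f-f_*\|_P^2\gtrsim l^{-2/3}$. Some infinitely differentiable targets attain this order.*
2. *For every target, $\|\hat f-f_*\|_P^2\le Ll^{-2s/\beta}$. Conversely, for any admissible input and noise distributions there are targets $f_{*,l}$, with bounded $C^s$ norms and variances bounded away from zero, for which the error is at least $l^{-2s/\beta}/L$.*
3. *For $f_*=e^{x^{(1)}}$, the error is $l^{-1/2+o(1)}$.*
4. *In contrast, $\theta=(1,\epsilon_*,l^{-1/(2s+n)})$ lies in $\Theta$ and gives $\|f_\theta-f_*\|_P^2\le Ll^{-2s/(2s+n)}$.*

The proof is in Appendix F. By part 4, the loss in the exponent is not caused by SVR or by the wide tube. It comes from the penalty. The estimation error is at most $Lv$, but the bound charges $C=v/\tau$ for it. A small bias requires a small $\tau$, so the overcharge is largest for the most accurate models.

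Tightening the constant 4 does not help. If it is replaced by any fixed $\kappa>1$, and $\epsilon_*$ is defined by $\Pr(|\zeta|>\epsilon_*)=1/\kappa$, the proofs are unchanged. The fraction of support vectors becomes $1/\kappa$ and all rates stay the same.

## 5 Discussion

### 5.1 An Inconsistent Case

The selected $\epsilon$ is a quantile of the noise over the whole domain. If (3.1) fails, a region of weak noise may lie entirely inside the tube, and the signal there can be lost.

**Theorem 3** *Let $\mathbf x$ be uniform on $\Omega$. Where $x^{(1)}\le1/2$, let $f_*=0$ and let $\zeta$ be uniform on $[-1,1]$ given $\mathbf x$. Elsewhere, let $f_*$ and $\zeta$ be arbitrary subject to $|f_*|\le1/4$ and $|\zeta|\le1/10$. Then $\|\hat f\|_P\to0$ in probability, whatever $f_*$ is.*

The proof is in Appendix G. The conclusion holds even if the signal is smooth and is observed without noise on its half of the domain.

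### 5.2 Comparison with Published Experiments

In Tables 2 and 3 of Chang and Lin (2005), the RM bound selects a smaller $C$ and a much larger $\epsilon$ than cross validation of L2-SVR on all eight data sets. Its test error is at least twice as large on seven of them. Theorem 1 predicts a small $C$ and a wide tube. The agreement is only qualitative, since those samples are small and the bound was minimized locally within a box.

## 6 Conclusions

We have determined the limit and the exact error order of RM selection for L2-SVR. The constant in the bound fixes the fraction of support vectors, and the radius term forces a polynomial loss of accuracy.

Our analysis does not cover widths with $l\sigma^n<e^{\sqrt{\ln l}}$ or $\sigma\to\infty$, and it does not treat L1-SVR. It also leaves open whether minimizing the span bound attains the minimax rate.

## References

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

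Chang, M.-W. and C.-J. Lin (2005). Leave-one-out bounds for support vector regression model selection. *Neural Computation 17*, 1188–1222.

Chapelle, O., V. Vapnik, O. Bousquet, and S. Mukherjee (2002). Choosing multiple parameters for support vector machines. *Machine Learning 46*, 131–159.

Combes, J. M. and L. Thomas (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics 34*, 251–270.

DeVore, R. A. and G. G. Lorentz (1993). *Constructive Approximation*. Springer.

Eberts, M. and I. Steinwart (2013). Optimal regression rates for SVMs using Gaussian kernels. *Electronic Journal of Statistics 7*, 1–42.

Hanneke, S. and A. Kontorovich (2026). Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.

Li, Y., H. Zhang, and Q. Lin (2023). On the saturation effect of kernel ridge regression. In *International Conference on Learning Representations*.

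Malandii, A. and S. Uryasev (2022). Support vector regression: risk quadrangle framework. arXiv:2212.09178.

Rockafellar, R. T. and S. Uryasev (2000). Optimization of conditional value-at-risk. *Journal of Risk 2*, 21–41.

Schölkopf, B., A. J. Smola, R. C. Williamson, and P. L. Bartlett (2000). New support vector algorithms. *Neural Computation 12*, 1207–1245.

Smale, S. and D.-X. Zhou (2007). Learning theory estimates via integral operators and their approximations. *Constructive Approximation 26*, 153–172.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics 10*, 1040–1053.

van der Vaart, A. W. and J. H. van Zanten (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Annals of Statistics 37*, 2655–2675.

Vapnik, V. and O. Chapelle (2000). Bounds on error expectation for support vector machines. *Neural Computation 12*, 2013–2036.

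Zhang, T. (2003). Leave-one-out bounds for kernel methods. *Neural Computation 15*, 1397–1437.

## A Properties of the RBF Kernel

We call a quantity *negligible* if it is $O(l^{-a})$ for every $a$. Let $k(\mathbf x)=e^{-\|\mathbf x\|^2/(2\sigma^2)}$ and $\bar k=k/\int k$. Write $\|g\|_\sigma=\|\mathbf w\|$ for the feature space norm of $g=\mathbf w^T\phi$. Convolution with $k$ has norm $\int k=(2\pi\sigma^2)^{n/2}$ on $L_2(R^n)$, so

$$\|g\|_P^2\lesssim\sigma^n\|g\|_\sigma^2,\qquad\|\bar k*u\|_\sigma^2\lesssim\sigma^{-n}\int u^2\,d\mathbf x. \tag{A.1}$$

We use the familiar approximation of such functions by piecewise polynomials (see, e.g., van der Vaart and van Zanten 2009). Divide $\Omega$ into $m^n$ equal cubes, called *cells*, with $m=2\lceil1/\sigma\rceil\asymp1/\sigma$. For a multi-index $\mathbf j$, differentiating the kernel gives

$$|\partial^{\mathbf j}g|^2\le\|g\|_\sigma^2\,\sigma^{-2|\mathbf j|}\prod_i(2j_i-1)!!\le\|g\|_\sigma^2\,\sigma^{-2|\mathbf j|}\,2^{|\mathbf j|}\,\mathbf j!.$$

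On a cell, the Taylor remainder of order $d$ is therefore at most $\|g\|_\sigma c^d/\sqrt{d!}$, and so is $\sigma$ times its gradient. Take $d=\lceil\ln l\rceil$. On each cell, a tame function and its gradient then differ negligibly from a polynomial of degree at most $d$ and its gradient. The same is true of $e^{x^{(1)}}$.

Markov's inequality (DeVore and Lorentz 1993, Chapter 4) states that such a polynomial $\pi$ satisfies $\sup_Q|\partial_i\pi|\le2md^2\sup_Q|\pi|$ on a cell $Q$. Hence $|\pi|\ge\frac12\sup_Q|\pi|$ on a subcube of side $1/(4nmd^2)$. If $h$ is a tame function, or a tame function minus $e^{x^{(1)}}$, it follows that

$$\sup_Q|h|+\sigma\sup_Q\|\nabla h\|\le Lm^n\int_Q|h|\,d\mathbf x+\text{negligible}. \tag{A.2}$$

Summing over the cells gives, up to negligible terms and for $r=1,2$,

$$\sum_Q\sup_Q|h|^r\le Lm^nP|h|^r,\qquad\|\partial_1h\|_P\le L\|h\|_P/\sigma. \tag{A.3}$$

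## B Proof of Lemma 1

The optimality conditions for $f=Su$ are

$$\lambda\mathbf w=P[(u-f)\phi],\qquad P(u-f)=0. \tag{B.1}$$

Let $\Pi u=u-Pu$, let $\mathcal K$ be the integral operator of $K$ on $L_2(P)$, and put $T=\Pi\mathcal K\Pi$. Then (B.1) and (A.1) give

$$I-S=\lambda(T+\lambda)^{-1}\Pi,\qquad0\preceq T\preceq c\sigma^nI. \tag{B.2}$$

In particular $0\preceq S\preceq I$. Part 1 and the first claim of part 2 follow from the spectral theorem. The second claim follows from $\min(\tau,1)^2+v/\tau\ge v^{2/3}$, which is seen by comparing $\tau$ with $v^{1/3}$.

For part 3, let $Du=u-\bar k*u$ and $N=\lceil s\rceil$. Up to sign, $D^Nf_*$ is the mean of an $N$-fold difference of $f_*$ with independent Gaussian steps of scale $\sigma$. Hence $\sup|D^Nf_*|\lesssim\sigma^s$. The bounded function $u=\sum_{j=0}^{N-1}D^jf_*$ satisfies $\bar k*u=f_*-D^Nf_*$. Since $I-S$ annihilates constants, we may subtract a constant from $u$ so that $\int_\Omega u\,d\mathbf x=0$.

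Write $u=u_1+u_2+u_3$, where $u_1$ is the restriction to $\Omega$ and $u_2$ is the restriction to the outside layer of width $\sigma\ln l$.

- Up to an additive constant, $\bar k*u_1=T\big(u_1/(p\int k)\big)$. By (B.2), $\|(I-S)(\bar k*u_1)\|_P\lesssim\lambda\sigma^{-n}=\tau$.
- The layer has volume at most $L\sigma$. By the definition of $S$ and (A.1), $\|(I-S)(\bar k*u_2)\|_P^2\le\lambda\|\bar k*u_2\|_\sigma^2\le L\tau\sigma$.
- The function $\bar k*u_3$ is negligible on $\Omega$.

This proves the bound on $A$. Finally take $\sigma=l^{-1/\beta}$, which is allowed because $\beta>n$, and $\tau=\sigma^{\max(s,2s-1)}$. Then $C=v/\tau=\sigma^{2s}$ and $A\le L\sigma^{2s}$. □

## C Proof of Lemma 2

Suppose $|\varphi|\le u(\mathbf x)(1+|\zeta|)$ with $0\le u\le U$. The exponential moment of $\zeta$ gives $P|\varphi|^j\le j!\,c^jU^{j-2}Pu^2$ for $j\ge2$. By Bernstein's inequality (Boucheron, Lugosi, and Massart 2013, Theorem 2.10), with probability at least $1-2e^{-z}$,

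$$|(P_l-P)\varphi|\lesssim\sqrt{zPu^2/l}+zU/l. \tag{C.1}$$

Let $r=1$ refer to (3.2) and $r=2$ to (3.3). For a cell $Q$, let $\varphi_Q$ be the bracketed function on the left side, multiplied by $1_Q$. Put $M_Q=1+|\delta|+\sup_Q|\Delta|$, and define $u$ and $N_Q$ by

$$\begin{aligned}r=1:&\quad u=1_Q(|\Delta|+|\delta|),&&N_Q=P[1_Q(\rho(\Delta)+\rho(\delta))],\\ r=2:&\quad u=2\cdot1_QM_Q|\Delta|,&&N_Q=P[1_Q\Delta^2].\end{aligned}$$

In both cases $|\varphi_Q|\le u(1+|\zeta|)$, $U\lesssim M_Q^r$, and $Pu^2\lesssim M_Q^rN_Q$.

The polynomials of degree at most $d$ that are bounded by $3l^2$ on $Q$ form a ball of dimension at most $L$. This ball has an $l^{-6}$-net in the supremum norm with at most $e^L$ elements, and so does the range of $\epsilon$. There are polynomially many pairs $(m,Q)$. A union bound in (C.1), with $z$ a large power of $\ln l$, shows that with high probability all net points satisfy

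$$|(P_l-P)\varphi_Q|\le L\sqrt{M_Q^rN_Q/l}+LM_Q^r/l\le\frac\eta2N_Q+\frac{LM_Q^r}{\eta l}. \tag{C.2}$$

By Appendix A, every tame $f$ is within $2l^{-6}$ of a net point on $Q$. When $P_l|\zeta|\lesssim1$, rounding $f$ and $\epsilon$ to the net changes the left side and $N_Q$ by $O(l^{-4})$, and changes $M_Q$ by at most a factor of two. So the last bound in (C.2) holds for all tame $f$ and all $\epsilon$.

Let $N=\sum_QN_Q$. By (A.3),

$$\sum_QM_Q^r\le Lm^n(1+P|\Delta|^r)\le Lm^n(2+N).$$

The sum of (C.2) over the cells is thus at most $\eta N/2+Lv(2+N)/\eta$. Since $\eta\ge v^{1/6}$, we have $Lv/\eta\le\eta/2$, and the lemma follows. □

We used only the bounds on $p$, $|f_*|$ and $\epsilon_*$, and the exponential moment of $\zeta$. As $m$ is even, the lemma also holds with all averages restricted to $\{x^{(1)}\le1/2\}$.

## D Proof of Lemma 3

### D.1 Part 1

Let $\psi_{\mathbf x}(z)$ be half the derivative of $z\mapsto E[(|\zeta+z|-\epsilon)_+^2\mid\mathbf x]$. Put $p_0=1/(2c_0^2)$. By symmetry and (3.1),

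$$\psi_{\mathbf x}(0)=0,\qquad p_0\le\psi_{\mathbf x}'(z)=\Pr(|\zeta+z|>\epsilon\mid\mathbf x)\le1. \tag{D.1}$$

So $J$ is strongly convex, and its minimizer $f^\circ=(\mathbf w^\circ)^T\phi+b^\circ$ satisfies

$$\lambda\mathbf w^\circ=P[\psi(\Delta^\circ)\phi],\qquad P\psi(\Delta^\circ)=0. \tag{D.2}$$

Comparison with (B.1) gives $f^\circ=S(f^\circ+\psi(\Delta^\circ))$, that is,

$$\Delta^\circ=(I-S)f_*+S\big(\Delta^\circ-\psi(\Delta^\circ)\big).$$

The last term has norm at most $(1-p_0)\|\Delta^\circ\|_P$. Therefore $p_0\|\Delta^\circ\|_P\le\sqrt A\le2\|\Delta^\circ\|_P$, and in particular $\|f^\circ\|_P\lesssim1$. Also $\lambda\|\mathbf w^\circ\|^2\le J(0)\lesssim1$ and $\lambda\ge1/l$. Hence $\|\mathbf w^\circ\|$ and $|b^\circ|$ are $O(\sqrt l)$.

### D.2 Part 2

Put $s'=\min(s,1)$. We first bound $b^\circ$. The function $g=\bar k*(f_*1_{[-1,2]^n})$ has $\|g-f_*\|_P\lesssim\sigma^{s'}$ and, by (A.1), $\lambda\|g\|_\sigma^2\lesssim\tau$. From $J(f^\circ)\le J(g)$ and (D.1),

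$$\lambda\|\mathbf w^\circ\|^2\le\lambda\|g\|_\sigma^2+\|g-f_*\|_P^2\lesssim\tau+\sigma^{2s'}.$$

By (A.1), $(b^\circ)^2\lesssim1+\sigma^n\|\mathbf w^\circ\|^2$. Thus

$$\tau(b^\circ)^2\lesssim\tau+\sigma^{2s'}. \tag{D.3}$$

By (D.1) we can write $p\,\psi(\Delta^\circ)=\mu^2\Delta^\circ$ with a function $\mu\asymp1$ on $\Omega$. Set $\mu=0$ outside $\Omega$. On $L_2(\Omega,d\mathbf x)$, with norm $\|\cdot\|_2$, define

$$Bu=\mu\,(k*(\mu u)),\qquad\mathcal R=(I+B/\lambda)^{-1}.$$

Then (D.2) becomes

$$\mu\Delta^\circ=\mathcal R[\mu(f_*-b^\circ)]. \tag{D.4}$$

We have $B=VV^*$, where $V$ maps a function $g$ of the feature space to $\mu g$. Hence

$$\|\mathcal R\|\le1,\qquad\|\mathcal R[\mu g]\|_2\le\sqrt\lambda\,\|g\|_\sigma. \tag{D.5}$$

Next we show that $\mathcal R$ acts locally, by the method of Combes and Thomas (1973). Let $\|\mathbf a\|=1/(\sigma\ln l)$. The operator $e^{\mathbf a^T\mathbf x}Be^{-\mathbf a^T\mathbf x}$ has the same form as $B$, with $k$ replaced by $e^{\mathbf a^T\mathbf x}k(\mathbf x)$. The Fourier transform of this function has real part

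$$(2\pi\sigma^2)^{n/2}\,e^{\sigma^2(\|\mathbf a\|^2-\|\boldsymbol\omega\|^2)/2}\cos(\sigma^2\mathbf a^T\boldsymbol\omega).$$

It can be negative only when $\sigma\|\boldsymbol\omega\|>\ln l$, where it is negligible. As $\lambda\ge1/l$, the quadratic form of $I+e^{\mathbf a^T\mathbf x}Be^{-\mathbf a^T\mathbf x}/\lambda$ is at least $\frac12\|u\|_2^2$. So $\|e^{\mathbf a^T\mathbf x}\mathcal Re^{-\mathbf a^T\mathbf x}\|\le2$. For sets $Q,Q'$ of diameter $O(\sigma)$, we let $\mathbf a$ point from $Q'$ to $Q$ and obtain

$$\|1_Q\mathcal R1_{Q'}\|\lesssim\exp\Big(-\frac{\mathrm{dist}(Q,Q')}{\sigma\ln l}\Big). \tag{D.6}$$

Fix a cell $Q$ and $\mathbf x_0\in Q$, and put $r_0=\sigma\ln^3l$. Let $\chi$ be the convolution of $\bar k$ with the indicator of the ball of radius $2r_0$ about $\mathbf x_0$. Then $\|\chi\|_2\le L\sigma^{n/2}$ and $\|\chi\|_\sigma\le L$. Moreover, $1-\chi$ is negligible within distance $r_0$ of $\mathbf x_0$, and $\chi$ is negligible beyond distance $3r_0$. Insert

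$$f_*-b^\circ=(f_*(\mathbf x_0)-b^\circ)\chi+(f_*-f_*(\mathbf x_0))\chi+(1-\chi)(f_*-b^\circ)$$

into (D.4). The three terms contribute to $\|1_Q\mu\Delta^\circ\|_2$ as follows.

- The first gives at most $L\sigma^{n/2}\min(\tau,1)^{1/2}(1+|b^\circ|)$, by the two bounds in (D.5).
- The second gives at most $L\sigma^{n/2+s'}$, by Hölder continuity.
- The third is negligible, by (D.6) summed over the parts of the $O(l)$ cells that are farther than $r_0$ from $\mathbf x_0$.

With (D.3), the root mean square of $\Delta^\circ$ on $Q$ is at most $L(\sigma^{s'}+\min(\tau,1)^{1/2})$. Since $f_*$ varies by $O(\sigma^{s'})$ on $Q$, applying (A.2) to $f^\circ-f_*(\mathbf x_0)$ proves part 2.

### D.3 Part 3

With high probability $P_ly^2\lesssim1$. Comparing $f_\theta$ with $f=0$ in (1.1) then shows that its $\|\mathbf w\|$ and $|b|$ are $O(\sqrt l)$. By (D.1), the optimality of $f_\theta$, and (3.3) applied to both $f_\theta$ and $f^\circ$,

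$$p_0\|f_\theta-f^\circ\|_P^2\le J(f_\theta)-J(f^\circ)\le\eta\big(\|f_\theta-f_*\|_P^2+\|\Delta^\circ\|_P^2\big)+Lv/\eta .$$

Now use $\|f_\theta-f_*\|_P^2\le2\|f_\theta-f^\circ\|_P^2+2\|\Delta^\circ\|_P^2$, the condition $\eta\le p_0/4$, and part 1. □

## E Proof of Theorem 1

Let $G(f,\epsilon)=\epsilon+4P(|y-f|-\epsilon)_+$. Put $G_*=G(f_*,\epsilon_*)$ and $G_{l*}=G_l(f_*,\epsilon_*)$. With high probability $G_{l*}=G_*+o(1)$. The coefficient of $C$ on the left of (2.2) is smallest at $\sigma=\bar\sigma$, and by the law of large numbers it is at least a positive constant with high probability. We work on these events and those of Lemmas 2 and 3.

Throughout we take $\eta=v^{1/6}$. By Lemma 1,

$$Lv/\eta\le v^{3/4}\lesssim v^{1/12}(A+C).$$

For the parameters covered by Lemma 3, this gives

$$\|f_\theta-f^\circ\|_P^2\lesssim v^{1/12}(A+C). \tag{E.1}$$

**1) Curvature of $G$.** Let $\Lambda_{\mathbf x}(z)=E[(\zeta-z)_+\mid\mathbf x]$, so that $\Lambda_{\mathbf x}''=q_{\mathbf x}$. By symmetry,

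$$E[(|\zeta+\Delta|-\epsilon)_+\mid\mathbf x]=\Lambda_{\mathbf x}(\epsilon-\Delta)+\Lambda_{\mathbf x}(\epsilon+\Delta).$$

Put $H_{\mathbf x}(z)=\Lambda_{\mathbf x}(\epsilon_*+z)-\Lambda_{\mathbf x}(\epsilon_*)-z\Lambda_{\mathbf x}'(\epsilon_*)$. Since $2P\Lambda'_{\mathbf x}(\epsilon_*)=-1/4$, the linear terms cancel and

$$G(f,\epsilon)-G_*=4P[H_{\mathbf x}(\delta-\Delta)+H_{\mathbf x}(\delta+\Delta)].$$

Assumption 2 gives $\rho(z)\lesssim H_{\mathbf x}(z)\lesssim z^2$. One of $|\delta\pm\Delta|$ equals $|\delta|+|\Delta|$, so

$$P\rho(\Delta)+\rho(\delta)\lesssim G(f,\epsilon)-G_*\lesssim\|\Delta\|_P^2+\delta^2. \tag{E.2}$$

**2) An upper bound on the minimum.** Let $\theta=(C,\epsilon_*,\sigma)\in\Theta$ with $C\le1$. Lemma 3 and (E.1) give $\|f_\theta-f_*\|_P^2\lesssim A+C\lesssim1$. By (2.1), (2.2), (3.2), and (E.2),

$$\mathrm{RM}(\theta)/l\le(1+C)\,G_l(f_\theta,\epsilon_*)\le G_{l*}+c(A+C).$$

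Lemma 1 gives $1/l\lesssim\Psi_l<1$. Hence

$$\mathrm{RM}(\hat\theta)/l\le G_{l*}+c\Psi_l. \tag{E.3}$$

**3) A lower bound at $\hat\theta$.** From now on, $A$, $\tau$, $v$, $\Delta$, $\delta$ and $f^\circ$ refer to $\hat\theta$. Let $\bar\xi=P_l(|y-\hat f|-\hat\epsilon)_+$. By (2.2),

$$\mathrm{RM}(\hat\theta)/l\ge\hat\epsilon+4(1-1/l+c\hat C)\bar\xi. \tag{E.4}$$

So $\hat\epsilon$, $\bar\xi$ and $\hat C\bar\xi$ are bounded. Consequently

$$\|\mathbf w\|\le\sum_i(\alpha_i+\alpha_i^*)=\hat Cl\bar\xi\lesssim l,\qquad|b|\le P_l|y|+\hat\epsilon+\bar\xi+\|\mathbf w\|\lesssim l,$$

and $\hat f$ is tame. Combining (E.2)–(E.4) with (3.2) gives

$$P\rho(\Delta)+\rho(\delta)+\hat C\bar\xi\lesssim\Psi_l+v^{3/4}=o(1). \tag{E.5}$$

Thus $P|\Delta|$ and $\delta$ tend to zero. By (3.2) and (3.1), $\bar\xi=P(|\zeta|-\epsilon_*)_++o(1)\ge c$. Hence $\hat C\to0$, and Lemma 3 applies to $\hat\theta$. Using (E.1) and $\rho(z+z')\le4\rho(z)+4\rho(z')$, we obtain

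$$P\rho(\Delta^\circ)+\delta^2+\hat C\lesssim\Psi_l+v^{1/12}(A+\hat C). \tag{E.6}$$

**4) Passing to the squared error.** Lemma 3 gives $\sup_\Omega|\Delta^\circ|\le L$, so $P\rho(\Delta^\circ)\ge A/L$. Since $Lv^{1/12}\to0$, (E.6) and Lemma 1 imply

$$A+\hat C\le L\Psi_l\le l^{-a},\qquad\tau\lesssim l^{-a/2},\qquad\text{where }a=s/\beta .$$

We claim that $\sup_\Omega|\Delta^\circ|\le1$. If $\hat\sigma^n\le l^{-a/2}$, this follows from part 2 of Lemma 3. Otherwise, suppose that $|\Delta^\circ(\mathbf x_0)|>1$. By (A.2), $\|\nabla f^\circ\|\le L/\hat\sigma$ on $\Omega$, and $f_*$ is Hölder continuous. So $|\Delta^\circ|\ge1/2$ at all points of $\Omega$ within distance $\hat\sigma/L$ of $\mathbf x_0$. This gives $A\ge l^{-a/2}/L$, a contradiction.

Therefore $P\rho(\Delta^\circ)=\|\Delta^\circ\|_P^2\asymp A$, and (E.6) improves to

$$A+\hat C+\delta^2\le c_1\Psi_l$$

for a constant $c_1\ge1$. This proves part 2.

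Put $\kappa=2c_1$. Replacing $\hat C$ by $\hat C/\kappa$ in the definition of $\Psi_l$ and using part 1 of Lemma 1,

$$\Psi_l\le\kappa^2A+\hat C/\kappa\le\kappa^2A+\Psi_l/2 .$$

So $\|\Delta^\circ\|_P^2\asymp A\asymp\Psi_l$. By (E.1), $\|\hat f-f^\circ\|_P^2=o(\Psi_l)$, which proves part 1.

**5) Support vectors.** By (3.2), the convex function $\epsilon\mapsto P_l(|y-\hat f|-\epsilon)_+$ is uniformly within $o(1)$ of $P(|\zeta|-\epsilon)_+$ on $[0,2\epsilon_*]$. The latter function has a Lipschitz derivative, equal to $-1/4$ at $\epsilon_*$. Comparing difference quotients shows that the right derivative of the former at $\hat\epsilon$ tends to $-1/4$. This derivative is minus the fraction of support vectors.

Finally, (E.3)–(E.5) give $\mathrm{RM}(\hat\theta)/l=G_*+o(1)$, and $G_*$ is the stated conditional mean. □

## F Proof of Theorem 2

By Theorem 1, parts 1–3 reduce to statements about $\Psi_l$.

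**Part 1.** Lemma 1 gives $A+C\gtrsim v^{2/3}\gtrsim l^{-2/3}$. For attainment, take $\sigma=1$ and let $f_*$ be an eigenfunction of $T$ with a positive eigenvalue. It extends to $R^n$ with bounded derivatives of all orders, and (B.2) gives $A=O(\lambda^2)$. The choice $\lambda=l^{-1/3}$ gives $\Psi_l=O(l^{-2/3})$.

**Part 3.** Let $f_0=e^{x^{(1)}}$ on $\Omega$, and let $C\le1$. Put $g=Sf_0$, $h=f_0-g$ and $A_0=\|h\|_P^2$. Comparison with the zero function shows that $g$ is tame.

We use translation invariance, in the manner of the Rellich–Pohozaev identities. By (B.1),

$$P[h\,\partial_1g]=\frac1\lambda\iint h(\mathbf x)h(\mathbf x')\,\partial_1k(\mathbf x-\mathbf x')\,dP(\mathbf x)\,dP(\mathbf x')=0,$$

because $\partial_1k$ is odd. Since $\partial_1f_0=f_0$, (B.2) gives

$$P[h\,\partial_1h]=P[hf_0]=P[f_0(I-S)f_0]\gtrsim\min(\tau,1).$$

By (A.3), the left side is at most $LA_0/\sigma$ plus a negligible term. As $\tau\gtrsim1/l$, we obtain $A_0\ge\sigma\min(\tau,1)/L$.

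If $\tau\le1$, then $A_0+C\ge\sigma\tau/L+v/\tau\ge\sqrt{\sigma v}/L$. If $\tau>1$, then $A_0\gtrsim1$ by Lemma 1. Together with part 2 of that lemma, this shows that

$$A_0+C\gtrsim\max\big\{(l\sigma^n)^{-2/3},\ (l\sigma^{n-1})^{-1/2}/L\big\}. \tag{F.1}$$

Hence $\Psi_l\ge l^{-1/2}/L$ for this target. The matching upper bound follows from Lemma 1, because $f_0$ has every smoothness $s$ and $2s/\beta\to1/2$ as $s\to\infty$.

**Part 2.** The upper bound is in Lemma 1. For the lower bound, let $\omega$ be a multiple of $2\pi$ of order $l^{1/\beta}\ln^Ml$, with $M$ to be chosen, and put

$$f_*=f_0+u,\qquad u=\omega^{-s}\cos(\omega x^{(1)}).$$

For large $l$, these targets satisfy Assumption 1 with a common $c_0$. Suppose that some $\theta\in\Theta$ has $A+C\le\omega^{-2s}/\ln l$. Then $C\le1$, so $Sf_*$ is tame.

The function $h=Sf_*-f_0$ satisfies $\|h-u\|_P=\sqrt A=o(\omega^{-s})$. Integration by parts and (A.3) give

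$$\frac{\omega^{-s}}4\le\int_\Omega h\cos(\omega x^{(1)})\,d\mathbf x=-\frac1\omega\int_\Omega\partial_1h\,\sin(\omega x^{(1)})\,d\mathbf x\le\frac{L\omega^{-s}}{\omega\sigma}.$$

Thus $\sigma\le L/\omega$. On the other hand, $\sqrt{A_0}\le\sqrt A+\|u\|_P$, so $A_0+C\lesssim\omega^{-2s}$. Now (F.1) yields

$$\omega^{3s+n}\le Ll\qquad\text{and}\qquad\omega^{4s+n-1}\le Ll,$$

with a power of $\ln l$ that does not depend on $M$. This is impossible for large $M$. Therefore $\Psi_l\ge\omega^{-2s}/\ln l\ge l^{-2s/\beta}/L$.

**Part 4.** Here $\tau=v=\sigma^{2s}$, so Lemma 1 gives $A\le Lv$. Lemma 3 with $\eta=1/(8c_0^2)$ gives $\|f_\theta-f_*\|_P^2\le Lv$. □

## G Proof of Theorem 3

Here $\epsilon_*=1/2$. Let $\Omega_1=\{\mathbf x\in\Omega\mid x^{(1)}\le1/2\}$. By the remark at the end of Appendix C, we may apply Lemma 2 with $f_*$ replaced by $0$ and $\zeta$ by $y$, on either $\Omega$ or $\Omega_1$. Outside $\Omega_1$ we have $|y|\le0.35$, so the zero function has no loss there when $\epsilon\ge0.4$.

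First let $C\le1$ and $0.4\le\epsilon\le0.6$. As in Appendix D.3, $f_\theta$ is tame. On $\Omega_1$, (D.1) holds with $p_0=0.2$. Compare $f_\theta$ with $f=0$ in (1.1), drop the nonnegative loss outside $\Omega_1$, and apply (3.3) on $\Omega_1$ with $\eta=0.1$. This gives

$$\lambda\|\mathbf w\|^2+0.1\,P[1_{\Omega_1}f_\theta^2]\le Lv .$$

By (A.1), $\|f_\theta-b\|_P^2\le Lv/\tau=LC$. Hence $b^2\le L(v+C)$, and

$$\|f_\theta\|_P^2\le L(v+C). \tag{G.1}$$

For $\theta=(1/l,1/2,1)$, (G.1) gives $\|f_\theta\|_P^2\le L/l$. By (2.2), (3.2) on $\Omega$, and the Lipschitz continuity of the loss,

$$\mathrm{RM}(\hat\theta)/l\le G_l(0,1/2)+L/\sqrt l .$$

As in Appendix E, (E.4) now shows that $\hat\epsilon$ is bounded and $\hat f$ is tame.

The computation leading to (E.2) remains valid with the loss restricted to $\Omega_1$, because $\Pr(\mathbf x\in\Omega_1,\,|y|>1/2)=1/4$. Dropping the loss outside $\Omega_1$ from $G_l(\hat f,\hat\epsilon)$, and using (E.4) and (3.2) on $\Omega_1$ with a small constant $\eta$, we obtain

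$$P[1_{\Omega_1}\rho(\hat f)]+\rho(\hat\epsilon-1/2)+\hat C\bar\xi\le L(v+l^{-1/2}).$$

So $\hat\epsilon\to1/2$, and (3.2) on $\Omega_1$ gives $\bar\xi\ge c$. Thus $\hat C\le L(v+l^{-1/2})$. Now (G.1) applies to $\hat\theta$ and gives $\|\hat f\|_P^2\le L(v+l^{-1/2})\to0$. □
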